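\documentclass[9pt,final,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Xf}{\bar{\mathbb{X}}_f}

\title{Model predictive control with revised preview information: the sharp horizon-independent robustness exponent under strict feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nominal model predictive control is considered when each entry of the disturbance forecast may be revised by at most $\lambda$ per step. The plant is linear and reachable, the constraints are compact and convex, and the stage cost is a positive definite quadratic. If the problems posed online and in hindsight are strictly feasible with a uniform margin, the closed loop ultimately stays within $C\lambda^{1/8}$ of the trajectory that is optimal in hindsight, with $C$ independent of the horizon. The exponent cannot be improved: one seven-state plant with box constraints attains it at every horizon $N\ge400/\lambda$. On that plant no deterministic causal controller can guarantee better than order $\lambda^{1/6}$. This order is achieved, by a different controller, whenever the state constraint set is contractive.
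\end{abstract}

\section{Introduction}

A model predictive controller that receives a forecast of the disturbance can insert it in the prediction model and optimize as though it were correct. At the next sampling instant the forecast will have changed. Whether this \emph{nominal} form of model predictive control (MPC) is adequate depends on how strongly the closed loop reacts to a long succession of such changes.

Baldivieso Monasterios and Trodden~\cite{BT} posed this question under a hypothesis that the controller can check: successive forecasts differ by at most $\lambda$. Their controller translates the cost and the terminal set to an equilibrium for the last entry of the forecast. Their robustness estimate is built from the modulus of continuity of the value function, so it is not explicit and it depends on the horizon $N$. Preview is used in order to look far ahead, and it is therefore natural to ask for the best estimate that holds at all horizons at once.

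Existing results suggest an estimate linear in $\lambda$. For fixed $N$, quadratic costs and polytopic constraints, the control law is piecewise affine, hence Lipschitz~\cite{BMDP}. Without constraints, the influence of a forecast error decays exponentially with its lead time~\cite{Yu,Lin}. Similar decay holds with constraints if the active ones satisfy a uniform independence or controllability condition~\cite{XA,SAZ}. The closest work, by Lin \emph{et al.}~\cite{Lin}, converts such decay into closed-loop bounds relative to the trajectory that is optimal in hindsight; see also~\cite{LSD}. These regularity conditions are hard to verify, because the forecast determines which constraints are active, and exponential decay can fail without them~\cite{Lin}. Horizon-independent continuity of the value function has been established for regulation under model mismatch~\cite{Mol}, and the effect of exact preview on invariant sets has been quantified in~\cite{LO}. To our knowledge, the sharp closed-loop dependence on forecast revisions has not been determined when only strict feasibility is assumed.

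This note determines it for reachable linear plants with positive definite quadratic costs. Deviations are measured from the trajectory that is optimal in hindsight, and there are three results.
\begin{enumerate}
\item Along any uniformly strictly feasible run, the controller of~\cite{BT} ultimately deviates by at most $C\lambda^{1/8}$, whatever the horizon (Theorem~\ref{thm:mpc}). Nothing is assumed about the active constraints.
\item If the state constraint set is contractive, another causal controller, which knows $\lambda$, satisfies the constraints and deviates by at most $C\lambda^{1/6}$ (Theorem~\ref{thm:best}).
\item On a single plant with box constraints, and for $N\ge400/\lambda$, the first exponent is attained by nominal MPC and the second cannot be beaten by any deterministic causal controller (Theorem~\ref{thm:lower}).
\end{enumerate}
Thus $1/8$ is the limit for any horizon-independent improvement of the analysis in~\cite{BT} under these hypotheses, and $1/6$ is the limit for any improvement of the controller.

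Several of the tools are classical. We use exact penalties~\cite{HM}, the value-loss and path-exchange arguments of turnpike theory~\cite{McK}, the hole-filling iteration~\cite{Wid}, and a discrete form of the energy inequalities used to prove Saint-Venant's principle~\cite{LS}. That receding horizon control can perform poorly when adjustments carry a linear cost is known from online optimization~\cite{LLWA}.

Section~\ref{sec:setup} describes the controller and the benchmark. Section~\ref{sec:tools} gives properties of optimal trajectories that do not depend on the horizon. The upper bounds are in Section~\ref{sec:upper}, the example is in Section~\ref{sec:example}, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\emph{Notation and basic definitions}: $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ the largest absolute entry of a vector or sequence, $(\cdot)_+$ the componentwise positive part, and $\mathbf 1$ the vector of ones. $\Pi_S$ is the Euclidean projection onto $S$. A compact convex set is a C-set if it contains the origin, and a PC-set if it contains a neighbourhood of the origin. The letter $C$ denotes a constant that may change from line to line. It may depend on the plant, sets, costs, terminal ingredients and the margin $\rho$ defined below, but never on $N$, $\lambda$, the time, the initial state or the forecasts.

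\section{Problem setup and basic formulation}
\label{sec:setup}

\subsection{System description and preview information}

The plant and its constraints are
\begin{equation*}
x^+=Ax+Bu+w,\qquad z\triangleq(x,u)\in\K\triangleq\X\times\U,
\end{equation*}
with $x\in\R^n$ and $u\in\R^m$. We write $Dz=Ax+Bu$.

\begin{assumption}[Plant and sets]\label{as:plant}
$(A,B)$ is reachable, $\X$ and $\U$ are PC-sets, $\W_f\subseteq\W$ are C-sets, and $x(0)\in\X$.
\end{assumption}

At time $k$ the controller receives $x(k)$ and a forecast $w(t|k)\in\W$, $k\le t<k+N$. The first entry is the true disturbance, $w(k)=w(k|k)$. The last entry, denoted $w_f(k)$, lies in $\W_f$, and we set $w(t|k)=w_f(k)$ for $t\ge k+N$.

\begin{assumption}[Limited revisions]\label{as:rev}
For some $\lambda\in(0,1]$,
\begin{equation*}
|w(t|k+1)-w(t|k)|\le\lambda\quad\text{for all }t>k\ge0 .
\end{equation*}
\end{assumption}

This is the revision model of~\cite{BT}, with the change of a sequence measured by its largest entry.

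\subsection{The nominal controller}

\begin{assumption}[Cost and terminal ingredients]\label{as:cost}
The stage cost is $\ell(z)=\frac12z^\top Hz$ with $H\succ0$, and $V_f(x)=\frac12x^\top Px$ with $P\succeq0$. A linear map $r_f=(x_f,u_f)$ satisfies $x_f(w)=Dr_f(w)+w$ and $r_f(\W_f)\subseteq\alpha\K$ for some $\alpha\in[0,1)$. There are a PC-set $\Xf$ and a law $\kappa_f$ such that, for $e\in\Xf$, $w\in\W_f$ and $e^+=Ae+B\kappa_f(e)$,
\begin{gather*}
e^+\in\Xf,\qquad r_f(w)+(e,\kappa_f(e))\in\K,\\
V_f(e^+)+\ell(e,\kappa_f(e))\le V_f(e).
\end{gather*}
\end{assumption}

For quadratic costs, the design of~\cite[Sec.~III]{BT} has these properties. The target at time $k$ is $r(k)=r_f(w_f(k))$, and its state component is denoted $s(k)$.

All the optimal control problems below have the form
\begin{equation}\label{eq:ocp}
\begin{aligned}
\min\ &\sum_{t=0}^{M-1}\ell(z_t-r_t)+\varphi(x_M)\\
\text{s.t. }&x_0=x,\quad x_{t+1}=Dz_t+w_t,\\
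&z_t\in\K,\quad x_M\in s+\mathbb S,
\end{aligned}
\end{equation}
with $x\in\X$, $w_t\in\W$ and $r_t\in\K$. Two terminal conditions occur. The \emph{MPC end} has $s\in x_f(\W_f)$, $\mathbb S=\Xf$ and $\varphi=V_f(\cdot-s)$. The \emph{free end} has $s=0$, $\mathbb S=\X$ and $\varphi=0$. A feasible problem has a unique solution.

The problem $\mathbb P_k$ solved at time $k$ has $M=N$, $x=x(k)$, $w_t=w(k+t|k)$, $r_t\equiv r(k)$, and the MPC end with $s=s(k)$. Its first input is applied, which produces the closed-loop sequence $z(k)$. We index the stages of $\mathbb P_k$ by absolute time when convenient.

\subsection{The benchmark and strict feasibility}

The distance from $z(k)$ to $r(k)$ need not be small uniformly in $N$. Over a horizon of order $1/\lambda$, small revisions can build a disturbance pattern of order one, as happens in Section~\ref{sec:example}. To isolate the effect of revisions we compare, as in~\cite{Lin}, with the best response to the disturbance that actually occurs.

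The hindsight problem $\mathbb H_M$ is~\eqref{eq:ocp} with $x=x(0)$, $w_t=w(t)$, $r_t=r(t)$ and the free end. The \emph{clairvoyant trajectory} $z^*$ is the limit of its solutions as $M\to\infty$; see Corollary~\ref{cor:limit}.

Fix $\rho\in(0,1)$. Problem~\eqref{eq:ocp} is \emph{$\rho$-strict} if some feasible trajectory has $u_t\in\rho\U$ for $0\le t<M$, $x_t\in\rho\X$ for $0<t<M$, and $x_M\in s+\rho\mathbb S$.

\begin{assumption}[Strict feasibility]\label{as:strict}
The problems $\mathbb P_k$, $k\ge0$, and $\mathbb H_M$, $M\ge1$, are all $\rho$-strict.
\end{assumption}

This is a hypothesis on the run, and it allows the \emph{optimal} trajectories to meet the constraints in any way. By scaling, $\mathbb P_k$ is $\rho$-strict whenever the pair of state and forecast lies in $\rho\mathcal Z_N$, where $\mathcal Z_N$ is the feasible set used in~\cite{BT}.

There is also a sufficient condition on the plant alone. Call $\X$ \emph{contractive} if
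\begin{equation}\label{eq:contr}
\forall x\in\X,\ w\in\W\quad\exists u\in\rho\U:\ Ax+Bu+w\in\rho\X .
\end{equation}
Every problem with a free end is then $\rho$-strict. Suppose also that, for $x\in\X$ and $w\in\W_f$, some $u\in\rho\U$ places the successor in $x_f(w)+\rho\Xf$. Then Assumption~\ref{as:strict} holds for every run and every $N$.

\begin{remark}[Sublevel sets of the value function]
We do not use~\cite[Thm.~1]{BT}. Its proof relies on a one-step contraction of the value function, which can fail for non-constant forecasts. Take $x^+=u+w$, $H=I$, $P=1$, $\kappa_f=0$, $N=3$ and large constraint sets. At $x=0$ with forecast $(0,1,0)$, the value is $1/4$ and the successor is $0$. With the next forecast $(1+\lambda,0,0)$, the value is $(1+\lambda)^2/4$. The sublevel set at $1/4$ is therefore not invariant for any $\lambda>0$.
\end{remark}

\section{Horizon-independent properties of optimal trajectories}
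\label{sec:tools}

Our arguments cut trajectories and join the pieces, which violates the dynamics. The first lemma shows that such violations can be charged at a fixed rate. For a sequence $\mathbf z=(z_t)$ in $\K$, not necessarily a trajectory, and data $(w_t,r_t)$, define
\begin{equation*}
c_t(\mathbf z)=\ell(z_t-r_t)+L|x_{t+1}-Dz_t-w_t| .
\end{equation*}
Assumptions~\ref{as:plant} and~\ref{as:cost} are in force throughout this section.

\begin{lemma}[Uniform exact penalty]\label{lem:pen}
There is a constant $L$, independent of $M$, $x$ and the data, such that the solution of every $\rho$-strict problem~\eqref{eq:ocp} minimizes
\begin{equation}\label{eq:relax}
L|x_0-x|+\sum_{t=0}^{M-1}c_t(\mathbf z)+\varphi(x_M)
\end{equation}
over all $z_0,\dots,z_{M-1}\in\K$ and $x_M\in s+\mathbb S$.
\end{lemma}

We fix this $L$. A sequence in $\K$ is \emph{locally minimal} on an interval if, for all $a<b$ in that interval, it minimizes $\sum_{t=a}^{b-1}c_t$ among sequences in $\K$ with the same $x_a$ and $x_b$. Every minimizer of~\eqref{eq:relax} is locally minimal.

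For two sequences $\mathbf z,\mathbf z'$ in $\K$, put $\delta_t=|z_t-z_t'|$. A \emph{window} with centre $t_0$ and integer radius $R\ge1$ is the set $I=\{t:|t-t_0|\le R\}$. If the two sequences start at the same time from the same state, we also allow the window to be truncated on the left at that time.

\begin{lemma}[Localization]\label{lem:loc}
Let $E\ge0$ and $C_0>0$. Suppose that, for all $a<b$ in a window $I$,
\begin{equation}\label{eq:energy}
\sum_{t=a}^{b-1}\delta_t^2\le C_0\bigl(|x_a-x_a'|+|x_b-x_b'|+E\bigr).
\end{equation}
Then $\delta_{t_0}^2\le C(E+1/R)$. If $I$ is not truncated, then also $\delta_t\le C(E+1/R)$ for some $t$ with $|t-t_0|<R$. Here $C$ depends only on $C_0$ and the diameter of $\K$.
\end{lemma}

\begin{lemma}[Comparison]\label{lem:comp}
Let $\mu$ be a quarter of the least eigenvalue of $H$, and let $\mathbf z$ be locally minimal on $I$ for data $(w_t,r_t)$.

(i) For every sequence $\mathbf z'$ in $\K$ and all $a<b$ in $I$,
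\begin{multline}\label{eq:growth}
\mu\sum_{t=a}^{b-1}\delta_t^2\le\sum_{t=a}^{b-1}\bigl[c_t(\mathbf z')-c_t(\mathbf z)\bigr]\\
+C\bigl(|x_a-x_a'|+|x_b-x_b'|\bigr).
\end{multline}

(ii) If $\mathbf z'$ is locally minimal on $I$ for data $(w'_t,r'_t)$, then~\eqref{eq:energy} holds with $C_0=C$ and
$E=\sum_{t\in I}(|w_t-w_t'|+|r_t-r_t'|)$.
\end{lemma}

\begin{corollary}[Existence of the benchmark]\label{cor:limit}
If every $\mathbb H_M$ is $\rho$-strict, their solutions converge at each time. The limit $z^*$ satisfies the dynamics and constraints, and is locally minimal on $[0,\infty)$ for the data $(w(t),r(t))$.
\end{corollary}

\section{Inherent robustness under changing predictions}
\label{sec:upper}

\subsection{The nominal controller}

Lemmas~\ref{lem:loc} and~\ref{lem:comp}, with $R\approx\lambda^{-1/2}$, show that one revision moves the plan by at most $C\lambda^{1/4}$, except possibly in its last $O(\lambda^{-1/2})$ stages. In closed loop a revision occurs at every step, and the effects can accumulate in the state. The main result limits this accumulation.

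\begin{theorem}[Horizon-independent robustness]\label{thm:mpc}
Suppose Assumptions~\ref{as:plant}--\ref{as:strict} hold. For every $N\ge1$, the closed loop under nominal MPC satisfies
\begin{equation*}
|z(k)-z^*(k)|\le C\lambda^{1/8}\quad\text{for all }k\ge8\lambda^{-1/2}.
\end{equation*}
If $N\ge6\lambda^{-1/2}$, the bound holds for all $k\ge0$.
\end{theorem}

The exponent comes from three square roots. Up to an additive constant, a revision changes the relaxed cost-to-go by $O(\lambda^{1/2})$. A loss of this size per step allows the squared deviations to sum to $O(\lambda^{1/4})$ over a window of length $\lambda^{-1/4}$. Finally, that sum may be concentrated at one instant.

\subsection{A controller with a better exponent}

Nominal MPC restarts from the current state, which carries the consequences of its earlier decisions. One can instead estimate the clairvoyant trajectory afresh at each step and track the estimate.

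\begin{theorem}[An achievable rate]\label{thm:best}
Suppose Assumptions~\ref{as:plant}--\ref{as:cost} and~\eqref{eq:contr} hold. There is a deterministic causal controller, depending on $\lambda$, such that for every $N\ge1$ and $k\ge0$,
\begin{equation*}
z(k)\in\K,\qquad|z(k)-z^*(k)|\le C\lambda^{1/6}.
\end{equation*}
\end{theorem}

Here causal means that $u(k)$ is a function of the states and forecasts received up to time $k$. The theorem concerns the distance from $z^*$; it does not claim a lower accumulated cost than nominal MPC.

\section{An example attaining both bounds}
\label{sec:example}

Let $x=(\zeta,\theta)\in\R^3\times\R^4$ and $u\in\R^4$, with
\begin{equation}\label{eq:plant}
A=\begin{bmatrix}A_0&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}B_0\\I\end{bmatrix},
\end{equation}
where
\begin{equation*}
A_0=\begin{bmatrix}1&0&0\\0&1&0\\0&0&2\end{bmatrix},\quad
B_0=\begin{bmatrix}1&-1&0&0\\1&1&-1&0\\0&0&1&-1\end{bmatrix}.
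\end{equation*}
Take $H=I$, $\W=[-16,16]^7$, $\W_f=\{0\}$, and
\begin{gather*}
\X=[-1,5]^3\times[-800,800]^4,\qquad\U=[-1,400]^4,\\
\Xf=[-\tfrac18,\tfrac18]^3\times[-400,400]^4 .
\end{gather*}
The map $Sv=(v_1,\,0,\,v_1-v_2,\,v_1-v_2-v_3)$ is a right inverse of $B_0$. Put $\kappa_f(x)=-SA_0\zeta$ and $V_f(x)=\frac12|x|^2+|\kappa_f(x)|^2$.

The plant is reachable because $[B\ \ AB]$ has rank $7$. We have $\Xf\subseteq\frac12\X$, and $|\kappa_f|_\infty\le\frac12$ on $\Xf$. The successor under $\kappa_f$ is $(0,\kappa_f(x))\in\Xf$, and the descent condition holds with equality. With the target map of~\cite{BT}, which gives $r(k)\equiv0$ here, Assumptions~\ref{as:plant} and~\ref{as:cost} hold.

For $x\in\X$ and $w=(w^\zeta,w^\theta)\in\W$, the input
\begin{equation*}
u=-S(A_0\zeta+w^\zeta)+39\,(1,1,2,2)\in[0,156]^4\subseteq\tfrac12\U
\end{equation*}
gives the successor $(0,u+w^\theta)\in\frac12\Xf$. Hence~\eqref{eq:contr} and Assumption~\ref{as:strict} hold with $\rho=\frac12$ for every run and horizon. In particular, nominal MPC is recursively feasible.

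\begin{theorem}[Lower bounds]\label{thm:lower}
For the plant~\eqref{eq:plant} with these ingredients, let $\lambda\in(0,1]$, $N\ge400/\lambda$ and $x(0)=0$.

(i) There are forecasts satisfying Assumption~\ref{as:rev}, starting from the zero forecast, for which nominal MPC has
\begin{equation*}
|x(k)-x^*(k)|\ge\lambda^{1/8}/108\quad\text{for infinitely many }k.
\end{equation*}

(ii) For every deterministic causal controller there are such forecasts for which
\begin{equation*}
|x(k)-x^*(k)|\ge\lambda^{1/6}/144\quad\text{for infinitely many }k.
\end{equation*}
\end{theorem}

The mechanism in (i) can be outlined as follows. Regard the components of $\zeta$ as a stock, a wear level and an amplifier. Inputs 1 and 2 buy and sell stock, and both add wear. Input 3 transfers wear to the amplifier, and input 4 empties the amplifier. Through $\theta$, the forecast sets a price for each input at each time.

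Let $T\approx\lambda^{-1/4}$. A demand of order $T^{-4}$ per step, lasting $T^2$ steps, is alternately announced and withdrawn. The controller responds each time by buying or selling an amount of order $T^{-2}$. After $T$ steps the stock is back where it began, but the wear is of order $T^{-1}$. The cheapest way to remove it passes through the amplifier, where it grows to order $T^{-1/2}\approx\lambda^{1/8}$. The demand never occurs, so the clairvoyant trajectory does none of this.

\begin{remark}[The price of a nominal design]
For this plant and $N\ge400/\lambda$, the worst-case ultimate deviation is $\Theta(\lambda^{1/8})$ under nominal MPC and $\Theta(\lambda^{1/6})$ under the best deterministic causal controller. Their ratio is unbounded as $\lambda\to0$. Every plan in the proof of (i) ends at the origin with zero terminal multiplier. The same run therefore occurs for any terminal set containing the origin and any nonnegative terminal cost vanishing there.
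\end{remark}

\section{Conclusions}
\label{sec:conc}

For linear plants with quadratic costs and uniformly strictly feasible problems, nominal MPC with preview is robust to forecast revisions uniformly in the horizon. The sharp exponent for its deviation from the clairvoyant trajectory is $1/8$. Over plants with a contractive state constraint set, the best exponent available to a deterministic causal controller is $1/6$. These are worst-case statements, and the example uses degenerate active state and input constraints. We have not determined the exponents when only the inputs are constrained.

\appendix

\subsection{Proof of Lemma~\ref{lem:pen}}

Choose $\varrho>0$ such that the closed $\varrho$-neighbourhoods of $\rho\X$, $\rho\U$ and $\rho\Xf$ lie in $\X$, $\U$ and $\Xf$, respectively. Strictness is Slater's condition. Hence there are multipliers $p_t$, outward normals $\nu_t$ to $\K$ at $z_t$, and an outward normal $\nu_M$ to $s+\mathbb S$ at $x_M$, such that
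\begin{equation}\label{eq:kkt}
\begin{aligned}
\nabla\ell(z_t-r_t)+D^\top p_{t+1}-(p_t,0)+\nu_t&=0,\quad0\le t<M,\\
\nabla\varphi(x_M)-p_M+\nu_M&=0 .
\end{aligned}
\end{equation}
Since $x_0$ is fixed, we take the state component of $\nu_0$ to be zero and let the first equation define $p_0$. All gradients in~\eqref{eq:kkt} are bounded by $C$. We show that the $p_t$ are too.

Split $\{0,\dots,M\}$ into consecutive blocks $I_1,\dots,I_J$ of length $n$, the last possibly shorter, and put $m_i=\sum_{t\in I_i}|\nu_t|$. By~\eqref{eq:kkt},
\begin{equation}\label{eq:obs}
|p_t-A^\top p_{t+1}|+|B^\top p_{t+1}|\le C(1+|\nu_t|).
\end{equation}
Let $i<J$, and let $t'$ be the index following $I_i$. Then~\eqref{eq:obs} gives $|B^\top(A^\top)^jp_{t'}|\le C(1+m_i)$ for $0\le j<n$. Reachability bounds $|p_{t'}|$ by $C(1+m_i)$, and~\eqref{eq:obs} extends this bound to all $p_t$ with $t\in I_i$. On $I_J$ the same bound follows by starting from $|p_M|\le C+|\nu_M|$.

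Let $\tilde{\mathbf z}$ be the strictly feasible trajectory. Moving $\tilde z_t$ a distance $\varrho$ in the direction $\nu_t$ keeps it in $\K$, so $\nu_t^\top(z_t-\tilde z_t)\ge\varrho|\nu_t|$. The same holds at the terminal stage. Multiply the equations~\eqref{eq:kkt} by $z_t-\tilde z_t$ and $x_M-\tilde x_M$, respectively, and sum over $I_a\cup\dots\cup I_b$. The multiplier terms telescope, because $D(z_t-\tilde z_t)=x_{t+1}-\tilde x_{t+1}$. There is no boundary term on the left if $a=1$, and none on the right if $b=J$. Thus, for some constant $C_1>1$,
\begin{equation*}
\sum_{i=a}^bm_i\le C_1\bigl(b-a+1+m_a1_{\{a>1\}}+m_b1_{\{b<J\}}\bigr).
\end{equation*}

Fix $i_0$, set $m_i=0$ outside $1,\dots,J$, and put $S_R=\sum_{|i-i_0|\le R}m_i$. For $R\ge1$ we obtain $S_R\le C_1(2R+1+S_R-S_{R-1})$, that is,
\begin{equation*}
S_{R-1}\le(1-1/C_1)S_R+2R+1 .
\end{equation*}
Since $S_R$ is eventually constant, iteration gives
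\begin{equation*}
m_{i_0}\le\sum_{R\ge1}(1-1/C_1)^{R-1}(2R+1)\le C.
\end{equation*}
Hence $|p_t|\le L$ for all $t$, with $L$ as required.

Finally, let $z_t'\in\K$ and $x_M'\in s+\mathbb S$ be arbitrary. By convexity and~\eqref{eq:kkt}, their cost in~\eqref{eq:ocp} minus the optimal cost is at least
\begin{equation*}
p_0^\top(x_0'-x)+\sum_{t=0}^{M-1}p_{t+1}^\top(x_{t+1}'-Dz_t'-w_t).
\end{equation*}
Adding the penalties in~\eqref{eq:relax} makes this nonnegative. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:loc}}

Shift time so that $t_0=0$, and set $\delta_t=0$ at any truncated times. Let $\Delta$ be the diameter of $\K$, and put $S_j=\sum_{|t|<j}\delta_t^2$. By~\eqref{eq:energy},
\begin{equation*}
S_j\le C_0(\delta_{-j}+\delta_j+E),\qquad1\le j\le R.
\end{equation*}
When $-j$ is a truncated time, this follows by taking $a$ to be the common initial time.

Let $j_0=\lceil R/2\rceil$, and suppose $S_{j_0}>2C_0E$. For $j_0\le j\le R$ we then have $S_j\le2C_0(\delta_{-j}+\delta_j)$. Consequently $S_j\le4C_0\Delta$ and $S_{j+1}\ge S_j+S_j^2/(8C_0^2)$, so
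\begin{equation*}
\frac1{S_j}-\frac1{S_{j+1}}\ge\frac1{8C_0^2+S_j}\ge\frac1{8C_0^2+4C_0\Delta}.
\end{equation*}
There are at least $R/2$ such $j$, and summation gives $S_{j_0}\le C/R$.

In every case, therefore, $S_{j_0}\le C(E+1/R)$, which proves the first claim. The sum $S_{j_0}$ has at least $R/2$ terms. One of them is thus at most $C(E+1/R)/R\le C(E+1/R)^2$, which proves the second. \hfill$\blacksquare$

\subsection{Proofs of Lemma~\ref{lem:comp} and Corollary~\ref{cor:limit}}

The midpoint $\mathbf z''=(\mathbf z+\mathbf z')/2$ satisfies
\begin{equation*}
c_t(\mathbf z'')\le\tfrac12c_t(\mathbf z)+\tfrac12c_t(\mathbf z')-\tfrac12\mu\delta_t^2 .
\end{equation*}
Reset its states at times $a$ and $b$ to $x_a$ and $x_b$. The sequence remains in $\K=\X\times\U$, and its cost changes by at most $C(|x_a-x_a'|+|x_b-x_b'|)$. Local minimality of $\mathbf z$ now gives (i).

For (ii), let $c_t'$ be the stage cost for the primed data. Add~\eqref{eq:growth} to the same inequality with the two sequences exchanged, and use $|c_t-c_t'|\le C(|w_t-w_t'|+|r_t-r_t'|)$.

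For the corollary, apply (ii) and Lemma~\ref{lem:loc} with $E=0$. If $M,M'>t+R$, the solutions of $\mathbb H_M$ and $\mathbb H_{M'}$ differ at time $t$ by at most $CR^{-1/2}$. So they converge, and the limit satisfies the dynamics and constraints. Given a competitor to $z^*$ on $[a,b]$, reset its end states to those of the solution of $\mathbb H_M$. Use local minimality of that solution and let $M\to\infty$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:mpc}}

Let $F_k(x)$ be the minimum of~\eqref{eq:relax} with the data of $\mathbb P_k$, for arbitrary $x\in\R^n$. Let $G_k(x)$ be the same minimum with the first stage removed, so that the sequence begins at time $k+1$. Both functions are nonnegative and $L$-Lipschitz. By definition,
\begin{equation}\label{eq:bell}
F_k(x)\le\ell(z-r(k))+G_k(Dz+w(k))
\end{equation}
for all $z=(x,u)\in\K$. By Lemma~\ref{lem:pen}, $F_k(x(k))$ is the optimal value of $\mathbb P_k$. The tail of the optimal plan is a candidate for $G_k(x(k+1))$, so~\eqref{eq:bell} is an equality at $z=z(k)$.

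Put $R=\lceil\lambda^{-1/2}\rceil$ and $R'=\lceil\lambda^{-1/4}\rceil$, and note that $|r(k+1)-r(k)|\le C\lambda$.

\emph{Case 1: $N\ge6\lambda^{-1/2}$.} We first show that, for all $x,x'$,
\begin{equation}\label{eq:osc}
F_{k+1}(x)+G_k(x')\le F_{k+1}(x')+G_k(x)+C\lambda^{1/2}.
\end{equation}
Take minimizers $\mathbf z$ for $F_{k+1}(x')$ and $\mathbf z'$ for $G_k(x)$. Since $N\ge2R+2$, both are locally minimal on the window $[k+1,k+1+2R]$. Their data differ by at most $C\lambda$ per stage. Lemmas~\ref{lem:comp}(ii) and~\ref{lem:loc} give a time $j>k+1$ in this window with
\begin{equation*}
|z_j-z_j'|\le C(\lambda R+1/R)\le C\lambda^{1/2}.
\end{equation*}
Exchange the parts of the two sequences before time $j$. This produces candidates for $F_{k+1}(x)$ and $G_k(x')$. The two junctions add at most $2L|z_j-z_j'|$ to the total cost, and the change of data on the exchanged parts adds at most $C\lambda R$. This proves~\eqref{eq:osc}.

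Put $h_k=F_k(x^*(k))-F_k(x(k))$, so that $|h_k|\le L|x^*(k)-x(k)|$. Use~\eqref{eq:bell} at $z(k)$ and at $z^*(k)$, and then~\eqref{eq:osc}:
\begin{align*}
&\ell(z(k)-r(k))-\ell(z^*(k)-r(k))\\
&\qquad\le-h_k+G_k(x^*(k+1))-G_k(x(k+1))\\
&\qquad\le h_{k+1}-h_k+C\lambda^{1/2}.
\end{align*}
Both $z$ and $z^*$ obey the true dynamics, so their penalty terms vanish. Sum over $a\le k<b$ and apply~\eqref{eq:growth} to the locally minimal sequence $z^*$. This gives~\eqref{eq:energy} for the pair $z,z^*$ on every window of radius $R'$, with $E=\lambda^{1/2}R'$. The two trajectories start from the same state, so Lemma~\ref{lem:loc} yields, for every $k\ge0$,
\begin{equation*}
|z(k)-z^*(k)|^2\le C(\lambda^{1/2}R'+1/R')\le C\lambda^{1/4}.
\end{equation*}

\emph{Case 2: $N<6\lambda^{-1/2}$.} We show that both trajectories are close to the target. Since $\K$ is bounded, we may assume that $\lambda$ is below a fixed positive constant.

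For $t\ge k\ge N$ we have $w(t|k-N)=w_f(k-N)$, and hence
\begin{equation}\label{eq:flat}
|w(t|k)-w_f(k)|\le2N\lambda\le C\lambda^{1/2}.
\end{equation}
Fix $K$ with $A+BK$ Schur. In the prediction model at time $k\ge N$, start from $s(k)$ and apply $u=u_f(w_f(k))+K(x-s(k))$. By~\eqref{eq:flat}, this trajectory stays within $C\lambda^{1/2}$ of $r(k)\in\alpha\K$. For small $\lambda$ it is feasible, and its cost is at most $C(N+1)\lambda\le C\lambda^{1/2}$. Therefore
\begin{equation}\label{eq:Fup}
F_k(x(k))\le L|x(k)-s(k)|+C\lambda^{1/2}.
\end{equation}

Next, let the optimal plan at time $k$ end at $s(k)+e$. Extend its tail by the stage $r(k)+(e,\kappa_f(e))$ and the terminal state $s(k+1)+e^+$. This is a candidate for $F_{k+1}(x(k+1))$, and the change of data costs at most $C\lambda$ per stage. By Assumption~\ref{as:cost},
\begin{equation*}
F_{k+1}(x(k+1))\le F_k(x(k))-\ell(z(k)-r(k))+C\lambda^{1/2}.
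\end{equation*}
Sum this inequality, and use~\eqref{eq:Fup} and $F_k\ge0$. We obtain~\eqref{eq:energy} for the pair $z,r$, with $E=\lambda^{1/2}R'$, on every window of radius $R'$ contained in $[N,\infty)$.

The same holds for the pair $z^*,r$ by~\eqref{eq:growth}. Indeed, for the true data, $c_t(z^*)\ge0$, while~\eqref{eq:flat} gives
\begin{equation*}
c_t(r)=L|s(t+1)-s(t)+w_f(t)-w(t)|\le C\lambda^{1/2}.
\end{equation*}
By Lemma~\ref{lem:loc}, both $z(k)$ and $z^*(k)$ are within $C\lambda^{1/8}$ of $r(k)$ when $k\ge N+R'$. Finally, $N+R'\le8\lambda^{-1/2}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:best}}

Let $R=\lceil\lambda^{-1/3}\rceil$. At time $k$, solve~\eqref{eq:ocp} from $x(0)$ with $M=k+R+1$ and the free end. Use the data $(w(t),r(t))$ for $t\le k$ and $(w(t|k),r(k))$ for $t>k$. Let $\hat z(k)=(\hat x(k),\hat u(k))$ be stage $k$ of the solution.

This problem and every $\mathbb H_M$ are $\rho$-strict by~\eqref{eq:contr}. At time $t>k$ its data differ from the true data by at most $C(t-k)\lambda$. Lemmas~\ref{lem:comp}(ii) and~\ref{lem:loc} give
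\begin{equation*}
|\hat z(k)-z^*(k)|^2\le C(\lambda R^2+1/R)\le C\lambda^{1/3}.
\end{equation*}

The controller simulates two trajectories from $x(0)$ under the measured disturbance. The first, $z'$, uses $u'=\hat u+K(x'-\hat x)$ with $A+BK$ Schur. The error $x'-x^*$ starts at zero and obeys a stable linear recursion with input bounded by $C\lambda^{1/6}$. Hence $|z'-z^*|\le\varepsilon\triangleq C\lambda^{1/6}$ at all times. The second, $\tilde z$, uses the inputs provided by~\eqref{eq:contr}.

Put $\eta=\min\{1,\varepsilon/\varrho\}$, with $\varrho$ as in the proof of Lemma~\ref{lem:pen}, and apply $u=(1-\eta)u'+\eta\tilde u$. By linearity,
\begin{equation*}
z=(1-\eta)z^*+\eta\Bigl(\tilde z+\frac{1-\eta}{\eta}(z'-z^*)\Bigr).
\end{equation*}
The perturbation of $\tilde z$ in the bracket has norm at most $\varrho$, and its state component vanishes at $k=0$. The bracket therefore lies in $\K$, and so does $z$. Also $|z-z^*|\le\varepsilon+C\eta\le C\lambda^{1/6}$. \hfill$\blacksquare$

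\subsection{Proof of Theorem~\ref{thm:lower}}

We choose the multipliers first and derive the forecasts from them, so that every optimal plan is known exactly. Numerical superscripts on $y,\xi,d,q,\pi$ denote components.

\emph{Step 1: an optimality test.} Let $r\equiv0$. A trajectory on $[k,M]$ with $x_M=0$ is optimal from $x_k$, for either terminal condition, if there are multipliers with $p_M=0$ and
\begin{equation}\label{eq:test}
\begin{aligned}
x_t&=\Pi_{\X}(p_t-A^\top p_{t+1}),&&k<t<M,\\
u_t&=\Pi_{\U}(-B^\top p_{t+1}),&&k\le t<M.
\end{aligned}
\end{equation}
These are the conditions~\eqref{eq:kkt} for $H=I$, and they suffice by convexity.

Given any sequence $p$, define $x[p]$ and $u[p]$ at all times by these formulas, and put
\begin{equation*}
w[p]_t=x[p]_{t+1}-Ax[p]_t-Bu[p]_t .
\end{equation*}
The entry $w[p]_t$ depends only on $p_t,p_{t+1},p_{t+2}$. The projections act componentwise, and the absolute row and column sums of $B$ are at most $3$. Hence
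\begin{equation}\label{eq:lip}
|w[p]-w[p']|_\infty\le(3+6+9)\,|p-p'|_\infty .
\end{equation}

\emph{Step 2: a background trajectory.} Let $J\le20/\lambda$ be a positive integer, chosen later. \emph{Episodes} begin at times $N+2+i(J+4)$, $i\ge0$. Within an episode we count time from its beginning. All episodes share:
\begin{itemize}
\item \emph{prices} $\pi_t\in[0,1]^4$ for $0\le t\le J$;
\item a set of \emph{walls} $(i,t)\in\{1,2,3\}\times\{0,\dots,J+1\}$, which includes $(i,0)$ and $(i,J+1)$ for each $i$ and never includes both $(i,t)$ and $(i,t+1)$.
\end{itemize}
Define $\bar p=(\bar p^\zeta,\bar p^\theta)$ as follows. Component $i$ of $\bar p_t^\zeta$ is $-2$ if $(i,t)$ is a wall, and $0$ otherwise. Then $\bar p^\theta$ is determined by
\begin{equation*}
B^\top\bar p_{t+1}=\begin{cases}\mathbf 1+\pi_t,&0\le t\le J\text{ in an episode},\\0,&\text{at all other times.}\end{cases}
\end{equation*}
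We have $|\bar p|_\infty\le6$. Write $\bar x=(\bar\zeta,\bar\theta)$, $\bar u$ and $\bar w$ for $x[\bar p]$, $u[\bar p]$ and $w[\bar p]$. Then $\bar\theta=\bar p^\theta$, and $\bar u_t=-\mathbf 1$ for $0\le t\le J$. At a wall, the argument of the state projection is $-2$, so that component of $\bar\zeta$ is $-1$. All other components of $\bar\zeta$ lie in $[0,4]$ and equal their arguments.

To announce $\bar w$ gradually, put
\begin{equation*}
p_t^{(k)}=\min\bigl\{1,\ (k+N-1-t)_+\,\lambda/300\bigr\}\,\bar p_t ,
\end{equation*}
and call $w[p^{(k)}]$ the background forecast at time $k$. It has the following properties.
\begin{itemize}
\item It is zero for $k=0$. It, $p^{(k)}$ and $x[p^{(k)}]$ vanish for $t\ge k+N-1$.
\item Its components are at most $15$ in absolute value. Indeed, the associated trajectory has $\zeta\in[-1,4]^3$, $\theta\in[-6,6]^4$ and $u\in[-1,0]^4$.
\item By~\eqref{eq:lip}, each entry is revised by at most $\sqrt7\cdot18\cdot6\lambda/300<\lambda$ per step.
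\item Since $N-J-5\ge300/\lambda$, we have $p_t^{(k)}=\bar p_t$ for $t\le k+J+4$. Entries with $t\le k+J+2$ therefore equal $\bar w_t$ and are not revised again.
\end{itemize}
We shall add terms $(d_t,0)$, $0\le t\le J$, to the forecasts issued during an episode. By the last property, their revisions never affect the same entries as the background revisions.

\emph{Step 3: perturbations within an episode.} Let $0\le k\le J$. Consider $y_t,q_t,d_t\in\R^3$ and $\xi_t\in\R^4$ satisfying, for $k\le t\le J$,
\begin{align}
y_{t+1}&=A_0y_t+B_0\xi_t+d_t,\label{eq:c1}\\
2\xi_t&=(-\pi_t-B_0^\top q_{t+1})_+,\label{eq:c2}
\end{align}
and, for $k<t\le J+1$,
\begin{equation}\label{eq:c3}
\begin{cases}y_t^i=0,&(i,t)\text{ a wall},\\
q_t^i=(A_0q_{t+1})^i+y_t^i,&\text{otherwise.}\end{cases}
\end{equation}
Suppose also that $\xi_J=0$, that all later values are zero, and that
\begin{equation}\label{eq:c4}
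|q|_\infty\le\tfrac13,\qquad|y|_\infty,\ |\xi|_\infty,\ |d|_\infty\le1 .
\end{equation}
Add $\xi_t$ to the background input and $(d_t,0)$ to the disturbance. For $t>k$, add $(y_t,\xi_{t-1})$ to the state and $(q_t,\xi_{t-1})$ to the multiplier. The disturbance remains in $\W$. By~\eqref{eq:c1}, the result is a trajectory from any state with $\zeta=\bar\zeta_k+y_k$.

It also satisfies~\eqref{eq:test}. At a wall, the argument of the projection changes by at most $1$, so it remains at most $-1$. In every other state component, the argument and the state change equally and stay within their bounds. For $k\le t\le J$ the input argument is $-\mathbf 1-\pi_t-B_0^\top q_{t+1}-\xi_t$, whose projection is $-\mathbf 1+\xi_t$ by~\eqref{eq:c2}.

If $k=0$ and $y_0=0$, we may leave the multipliers at times $t\le0$ unchanged. Since each $(i,0)$ is a wall,~\eqref{eq:test} then remains valid at and before time $0$ as well.

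Under~\eqref{eq:c4}, $|B_0^\top q_{t+1}|_\infty\le\frac23$. Thus~\eqref{eq:c2} holds automatically in any component with $\pi_t^i=1$ and $\xi_t^i=0$. Below, all unspecified prices are $1$, and all unspecified values of $y,\xi,d,q$ are $0$.

\emph{Step 4: the amplifier.} Given integers $T\ge0$ and $j\ge1$ and an amount $\sigma>0$, add the walls $(3,T)$ and $(3,T+j+1)$. Set
\begin{gather*}
\pi_T^3=\pi_{T+j}^4=0,\qquad\xi_T^3=\sigma,\\
\xi_{T+j}^4=2^j\sigma,\qquad q_{T+j+1}^3=2^{j+1}\sigma,
\end{gather*}
and, for $T<t\le T+j$,
\begin{equation*}
y_t^3=2^{t-T-1}\sigma,\qquad q_t^3=2q_{t+1}^3+y_t^3 .
\end{equation*}
The largest value of $q^3$ is $q^3_{T+1}=\Gamma\sigma$, where
\begin{equation*}
\Gamma=(4^j-1)/3+2\cdot4^j\le3\cdot4^j .
\end{equation*}
Finally, set $q_{T+1}^2=(\Gamma+2)\sigma$. Then~\eqref{eq:c1} and~\eqref{eq:c3} hold in component $3$. Provided~\eqref{eq:c4} holds,~\eqref{eq:c2} holds in components $3$ and $4$.

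\emph{Step 5: proof of (i).} Let $T=4^j$, with $j\ge1$ least such that $T\ge\lambda^{-1/4}$. Then $T\le4\lambda^{-1/4}$. Put
\begin{equation*}
J=T+T^2\le20/\lambda,\qquad h=1/(27T^2).
\end{equation*}
Use the walls and prices of Step 4, together with
\begin{equation*}
\pi_t^1=\pi_t^2=2Tht,\qquad0\le t<T.
\end{equation*}
At even times $k\in[0,T)$ of each episode, add to the forecast the term
\begin{equation*}
d_t^1=-h/T^2,\qquad T<t\le J.
\end{equation*}
At all other times add nothing. Since $h/T^2\le\lambda$, Assumption~\ref{as:rev} holds.

The realized disturbance is $\bar w$. At time $J+2$ of each episode both $\bar p$ and $\bar x$ vanish. By Step 1, the background trajectory solves $\mathbb H_M$ for infinitely many $M$. Hence $x^*=\bar x$.

Outside the times $0,\dots,J$ of an episode, Step 1 with $p^{(k)}$ shows that the controller applies $\bar u_k$ at $\bar x_k$. Suppose, then, that an episode is entered at $\bar x_0$. Let $a_k=h$ for odd $k$ and $a_k=0$ for even $k$. We show by induction that
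\begin{equation}\label{eq:ind}
\zeta(k)-\bar\zeta_k=(a_k,\,kh,\,0),\qquad0\le k\le T.
\end{equation}

Assume~\eqref{eq:ind} for some $k<T$, and take its right-hand side as $y_k$. Use Step 4 with $\sigma=(k+1)h\le Th$. Set $\xi_k^1=h$ if $k$ is even, and $\xi_k^2=h$ if $k$ is odd. Then~\eqref{eq:c1} holds with
\begin{equation*}
(y_t^1,y_t^2)=\begin{cases}(a_{k+1},\ \sigma),&k<t\le T,\\[2pt]
\bigl(a_{k+1}\frac{J+1-t}{T^2},\ 0\bigr),&T<t\le J+1.\end{cases}
\end{equation*}
Define $q^2$ on $k<t\le J+1$ from $q_{T+1}^2$ by $q_t^2=q_{t+1}^2+y_t^2$. Define $q^1$ on the same range by
\begin{equation*}
q_{k+1}^1=-(-1)^k(2h+\pi_k^1+q_{k+1}^2),\quad q_{t+1}^1=q_t^1-y_t^1 .
\end{equation*}
Then~\eqref{eq:c3} holds. Since $T\ge4$,
\begin{gather*}
0\le q^3\le3T^2h,\qquad0\le q^2\le(4T+2)Th\le5T^2h,\\
|q^1|\le(2+2T^2+5T^2+J)h\le9T^2h=\tfrac13 .
\end{gather*}
Also $2^j\sigma\le T^{3/2}h\le1$, so~\eqref{eq:c4} holds.

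It remains to check~\eqref{eq:c2} for inputs $1$ and $2$ at times $k\le t<T$. Their components of $\pi_t+B_0^\top q_{t+1}$ are
\begin{equation*}
m_t^\pm=\pi_t^1+q_{t+1}^2\pm(-1)^kq_{t+1}^1,
\end{equation*}
where the plus sign belongs to the input used at time $k$. By construction $m_k^+=-2h$, as required. For $k<t<T$,
\begin{equation*}
m_t^+-m_{t-1}^+=2Th-\sigma-(-1)^ka_{k+1}\ge3h,
\end{equation*}
so $m_t^+>0$. For the other input, $(-1)^ka_{k+1}\ge0$ implies $(-1)^kq_{t+1}^1\le0$, so $m_t^-\ge0$. This verifies~\eqref{eq:c2}.

By Steps 1 and 3 we have found the solution of $\mathbb P_k$. Its first input gives~\eqref{eq:ind} at time $k+1$.

Since $T-1$ is odd, nothing is added to the forecasts from that time on. The perturbation constructed for $k=T-1$ satisfies~\eqref{eq:c1}--\eqref{eq:c4} from each later time in the episode, so the closed loop follows it. It returns to $\bar x$ at time $J+1$, and the next episode is entered in the same way. In each episode, with $\sigma=Th$,
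\begin{equation*}
|x(T+j)-x^*(T+j)|\ge2^{j-1}Th=\frac1{54\sqrt T}\ge\frac{\lambda^{1/8}}{108}.
\end{equation*}

\emph{Step 6: proof of (ii).} Let $Q=4^j$, with $j\ge1$ least such that $Q\ge\lambda^{-1/3}$. Then $Q\le4\lambda^{-1/3}$. Put $J=j+2Q\le20/\lambda$, and use Step 4 with $T=0$ and $\sigma=1/(18Q)$. Set
\begin{equation*}
d_t^2=\sigma/Q,\qquad j+Q<t\le J.
\end{equation*}
With $y_0=0$, equation~\eqref{eq:c1} gives $y^1\equiv0$, $-\sigma\le y^2\le0$ and $y_{J+1}=0$. Take $q^1\equiv0$, and define $q_{t+1}^2=q_t^2-y_t^2$ for $1\le t\le J$. Then
\begin{equation*}
|q|_\infty\le(\Gamma+2+J)\sigma\le6Q\sigma=\tfrac13,
\end{equation*}
and~\eqref{eq:c1}--\eqref{eq:c4} hold from $k=0$.

Declare each episode \emph{active} or \emph{inactive}. In an inactive episode, issue the background forecasts. In an active one, add $\min\{1,(k-j)_+/Q\}\,(d_t,0)$ to the forecast at time $k$. The additional revisions are at most $\sigma/Q^2\le\lambda$, and $d$ is fully announced before it acts.

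By Steps 1 and 3, the clairvoyant trajectory is the background in inactive episodes and the perturbed trajectory in active ones. This holds whatever is chosen for the other episodes. At time $j$ of an episode, the two possible clairvoyant states differ by at least
\begin{equation*}
y_j^3=2^{j-1}\sigma=\frac1{36\sqrt Q}\ge\frac{\lambda^{1/6}}{72}.
\end{equation*}
The two choices give identical forecasts up to time $j$, so a deterministic causal controller reaches the same state $x(j)$ under both. For one choice, $|x(j)-x^*(j)|\ge\lambda^{1/6}/144$. Making that choice in each successive episode completes the proof. \hfill$\blacksquare$

\end{document}
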